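# A Sharp Summability Threshold for Variational Inequalities with Discontinuous Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone variational inequalities whose operator is Lipschitz-continuous along every segment, apart from jumps $\delta_1,\delta_2,\dots$ with $\sum_j\delta_j^p\le\delta^p$. Stonyakin, Vorontsova and Alkousa considered the case $p=1$ with the aim of bringing the complexity from $\varepsilon^{-2}$ close to $\varepsilon^{-1}$. We prove that the dimension-free complexity is smaller than $\varepsilon^{-2}$ by a power of $\varepsilon$ if and only if $p<1$. For $p=1$, every randomized method needs $\Omega(\varepsilon^{-2}\ln^{-6}\frac1\varepsilon)$ oracle calls, even for convex minimization. For every $p<1$, one deterministic method, which knows none of the parameters of the operator, needs $\widetilde O(\varepsilon^{-2+(1-p)/(1+5p)})$ calls. The upper bound rests on a structure theorem: a monotone operator with few significant jumps on each segment is locally almost low-dimensional.

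## 1 Introduction

Monotone variational inequalities (VI) give a common form to convex minimization, saddle point and equilibrium problems [3]. In high dimension their complexity has two classical regimes. For a Lipschitz-continuous operator, the extragradient method [4] and Mirror Prox [5] reach accuracy $\varepsilon$ after $O(\varepsilon^{-1})$ evaluations. For an operator that is only bounded, the order $\varepsilon^{-2}$ is necessary [6]. Universal methods [7] interpolate between the two along the Hölder scale, but on that scale a single discontinuity puts an operator in the slow regime.

F. S. Stonyakin, E. A. Vorontsova and M. S. Alkousa [1] sought the fast rate for a class of discontinuous operators. Their model is a convex function with a $(\delta,L)$-Lipschitz subgradient [2]. Along every segment, the subgradient of such a function is $L$-Lipschitz between its jumps, and the jumps add up to at most $\delta$. Their analysis uses this condition only through its consequence
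$$\|g(x)-g(y)\|\le L\|x-y\|+\delta. \tag{1}$$
It gives the rate $O(\varepsilon^{-1})$ up to a residual error that depends on $\delta$. Removing the residual on a set of radius $R$ costs
$$O\left(\frac{LR^2}{\varepsilon}+\frac{\delta^2R^2}{\varepsilon^2}\right) \tag{2}$$
iterations ([1, Remark 5]; see also [8]), although the experiments in [1] converge much faster.

Under (1) alone, the bound (2) is optimal. A bound on the *sum* of the jumps is far more restrictive than (1), and the classical hard functions violate it (Example 2). So the question behind [1] remains: does summability of the jumps make a problem easier?

The closest results we know use other assumptions. J. Diakonikolas and C. Guzmán [9] bound the oscillation of the subgradient on small balls, which is a local form of (1). Z. Zhang and S. Sra [10] and Z. Lin and Z. Zhang [11] obtain fast rates for minimizing piecewise smooth functions with unknown pieces, in terms of the number of pieces. In our setting there may be infinitely many pieces, the operator need not be a gradient, and its discontinuities are constrained only along segments.

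Our results are as follows.

- The condition of [1] saves at most a polylogarithmic factor in the second term of (2). For every $L>0$, minimizing a convex function with a $(\delta,L)$-Lipschitz subgradient requires $\Omega\big((\delta R/\varepsilon)^2\ln^{-6}(\delta R/\varepsilon)\big)$ oracle calls, even with randomization (Theorem 4).

- Every smaller summability exponent saves a power of $\varepsilon$. If $\sum_j\delta_j^p\le\delta^p$ on each segment, with $0<p<1$, then an adaptive deterministic method needs
$$\widetilde O\big(\mathcal A+\mathcal A^{\theta}\mathcal B^{1-\theta}\big),\qquad \mathcal A=1+\frac{LR^2}{\varepsilon},\quad \mathcal B=\frac{\delta^2R^2}{\varepsilon^2},\quad\theta=\frac{1-p}{1+5p}, \tag{3}$$
calls, with no residual error (Theorem 3). The exponent $2-\theta$ of $1/\varepsilon$ tends to $1$ as $p\to0$.

- The reason is geometric. If each segment carries effectively $\kappa$ jumps, then near any point the operator is close to a subspace of dimension $\widetilde O(\kappa^6)$ (Theorem 1).

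Thus the class of [1] lies exactly at the threshold, on its hard side.

## 2 Problem Statement and Some Examples

We work in $\mathbb R^n$ with the Euclidean norm. Let $B(x,r)$ denote a closed ball, and let $B_r=B(0,r)$. Let $Q\subset B_R$ be a known nonempty closed convex set. Let $g:B_{2R}\to\mathbb R^n$ satisfy $\|g\|\le M$ and be monotone:
$$\langle g(x)-g(y),x-y\rangle\ge0\qquad\forall x,y\in B_{2R}.$$
The task is to find $\widetilde y\in Q$ with
$$\operatorname{gap}(\widetilde y):=\sup_{x\in Q}\langle g(x),\widetilde y-x\rangle\le\varepsilon .$$
Complexity means the number of evaluations of $g$. Our method evaluates $g$ only on $Q$, while the lower bound allows queries anywhere in $B_{2R}$.

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. The notation $\widetilde O$ hides a fixed power of the logarithms of the parameters, including $MR/\varepsilon$. It hides no dependence on $n$.

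**Definition 1.** Fix $L\ge0$. A *jump list* of $g$ on a segment $I$ is an at most countable family of distinct points $w_j\in I$ and numbers $\delta_j\ge0$ such that
$$\|g(x)-g(y)\|\le L\|x-y\|+\sum_{j:\,w_j\in[x,y]}\delta_j\qquad\forall x,y\in I. \tag{4}$$

(i) For $p>0$, we write $g\in\mathcal J_p(L,\delta)$ if every segment in $B_{2R}$ has a jump list with $\sum_j\delta_j^p\le\delta^p$.

(ii) For $\kappa\ge1$ and $\tau>0$, we write $g\in\mathcal K(L,\kappa,\tau)$ if every such segment has a jump list with $\sum_j\min\{1,\delta_j/\tau\}\le\kappa$.

In (ii), $\kappa$ is the effective number of jumps at resolution $\tau$. Since $\min\{1,s\}\le s^p$ for $p\le1$, we have
$$\mathcal J_p(L,\delta)\subset\mathcal K(L,\kappa,\delta\kappa^{-1/p})\qquad\text{for all }\kappa\ge1,\ 0<p\le1. \tag{5}$$

**Example 1.** A convex function $f$ has a $(\delta,L)$-Lipschitz subgradient [1, 2] if three conditions hold on every segment:

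- its points of non-differentiability form a finite set or a sequence tending to an endpoint;
- the diameters of $\partial f$ at these points add up to at most $\delta$;
- $\nabla f$ is $L$-Lipschitz between consecutive such points.

One-sided limits of $\nabla f$ belong to $\partial f$. Hence every selection $g(x)\in\partial f(x)$ lies in $\mathcal J_1(L,\delta)$.

**Example 2.** The classical lower bound [6] uses $f(x)=\max_{i\le N}x_i$, which satisfies (1) with $L=0$ and $\delta=\sqrt2$. Consider the segment $x_i=\eta(2it-i^2)$, $1\le t\le N$, with a small $\eta>0$. The maximal coordinate is the one whose index is nearest to $t$, so there are $N-1$ jumps of size $\sqrt2$. After rescaling into $\mathcal J_1(L,\delta)$, this function gives a lower bound of order at most $(\delta R/\varepsilon)^{2/3}$.

**Example 3.** Let $g_i$ be a subgradient of the distance to a ball of radius $r_i>0$. On any segment it has at most two jumps, of size at most $1$, and it is $r_i^{-1}$-Lipschitz between them. Let $g_0$ be monotone and $L_0$-Lipschitz, let $c_i\ge0$, and let $p\le1$. Then $g_0+\sum_ic_ig_i\in\mathcal J_p(L,\delta)$ with $L=L_0+\sum_ic_i/r_i$ and $\delta^p=2\sum_ic_i^p$, whenever these sums are finite. This includes the sum of distances to balls studied in [1].

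## 3 Local Structure of Monotone Operators with Summable Jumps

The following theorem bounds the Kolmogorov width of a set of rescaled values of $g$. This set is closely related to the $\varepsilon$-enlargement of $g$ at a point [14].

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. Let $g\in\mathcal K(L,\kappa,\tau)$, $u\in B_R$, $0<r\le R/2$, $\varepsilon>0$ and $Lr^2\le\varepsilon$. Let $\|v\|\le M$ and $\langle g(y)-v,y-u\rangle\ge0$ on $B(u,r)$. Suppose that an integer $k$ satisfies*
$$k^{1/6}\ge C_*\kappa\Lambda^4,\qquad\text{where }\Lambda=\ln\big(k(3+Mr/\varepsilon)\big), \tag{6}$$
*and put $W=C_*\Lambda^4\big(k^{5/6}\varepsilon/r+\kappa\tau\big)$. Then there is a subspace $S$ with $\dim S<k$ such that*
$$\operatorname{dist}\big(g(y)-v,\,S\big)\le W\left(1+\frac{\langle g(y)-v,\,y-u\rangle}{\varepsilon}\right)\qquad\forall y\in B(u,r). \tag{7}$$

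If (7) fails, we construct a random plane on which an approximate potential of $g$ is nearly radial. On a chord of this plane, the operator has to turn gradually, and this takes many jumps. Nearly round sections are the subject of Dvoretzky's theorem. For norms, polynomial precision is due to Gromov in the planar case (see [15]) and to Klartag and Moshe [16] in general. We also need control of the speed at which the chord crosses the discontinuities, so we give a direct construction.

We use two facts about log-concave measures.

- *The Brascamp–Lieb inequality* [17]. If a random vector has density proportional to $e^{-V}$ on a convex set, with $V\in C^2$ and $\nabla^2V\succ0$, then $\operatorname{Var}X\le\mathbb E\langle(\nabla^2V)^{-1}\nabla X,\nabla X\rangle$ for every $C^1$ function $X$.
- *Borell's inequality* [18]. A real random variable $Y$ with a log-concave law satisfies $(\mathbb EY^2)^{1/2}\lesssim\mathbb E|Y|$.

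We also use the standard theory of functions of bounded variation (BV). A bounded monotone operator on an open ball of $\mathbb R^k$ is locally BV, and $\langle Dg\,e,e\rangle\ge0$ as a measure for every vector $e$ [19, Sect. 5]. The derivative $Dg$ is the sum of an absolutely continuous part, a Cantor part and a jump part $(g^+-g^-)\otimes\nu\,\mathcal H^{k-1}|_\Sigma$. Here $\Sigma$ is a countably $(k-1)$-rectifiable set with unit normal $\nu$. In each direction, the three parts are obtained by integrating the corresponding parts of the restrictions to parallel lines. On almost every such line, the restriction jumps exactly at the points of $\Sigma$, by $\pm(g^+-g^-)$ [20, Theorems 3.77, 3.78, 3.107, 3.108].

Finally, let $g_\eta$ be the convolution of $g$ with a smooth probability density supported in $B_\eta$. Averaging the monotonicity inequality gives
$$\langle g(y)-g_\eta(x),\,y-x\rangle\ge-2M\eta. \tag{8}$$

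**Lemma 1.** *Let $g$ be bounded and monotone on an open ball, with a summable jump list on each segment.*

*(a) Almost everywhere on $\Sigma$ we have $g^+-g^-=J\nu$ with a scalar $J>0$.*

*(b) The circulation of $g$ around any triangle is at most $2L$ times its area in absolute value.*

*Proof.* Positivity of $Dg$ gives $\langle g^+-g^-,e\rangle\langle\nu,e\rangle\ge0$ for all $e$, almost everywhere on $\Sigma$. This implies (a).

By (4), the restriction of $g$ to a line has no Cantor part, and its absolutely continuous derivative is bounded by $L$. So $Dg$ is the sum of a density of operator norm at most $L$ and a jump part, which is symmetric by (a). Therefore $\|Dg_\eta-Dg_\eta^T\|\le2L$, and Stokes' formula gives (b) for $g_\eta$.

On a segment $x+tb$, inequality (8) shows that $\langle g_\eta(x+tb),b\rangle$ converges to the monotone function $\langle g(x+tb),b\rangle$ at each of its continuity points. Bounded convergence now gives (b) for $g$. $\blacksquare$

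*Proof of Theorem 1.* The constant $C_*$ is chosen last, and no implied constant depends on it. Translate so that $u=0$, and put
$$q(y)=\frac{g(y)-v}{1+\langle g(y)-v,y\rangle/\varepsilon}.$$
Suppose that no suitable $S$ exists. Then we can choose $q_i=q(y_i)$, $i=1,\dots,k$, each at distance more than $W$ from the span of the preceding ones. These vectors span a $k$-dimensional space $E$, in which $|\det(q_1,\dots,q_k)|>W^k$. Put $q_0=0$, and let $\bar q$ be the mean of $q_0,\dots,q_k$.

**Step 1. An approximate potential.** On $B_r$ define $\varphi(x)=\int_0^1\langle g(tx)-v,x\rangle\,dt\ge0$. Apply Lemma 1(b) to the triangle $0,x,y$, and use monotonicity and $Lr^2\le\varepsilon$. This gives
$$\varphi(x)\ge\varphi(y)+\langle g(y)-v,x-y\rangle-\varepsilon\qquad\forall x,y\in B_r.$$
Hence the convex $2M$-Lipschitz function
$$f_0(x)=\max\Big\{0,\ \sup_{y\in B_r}\big[\varphi(y)+\langle g(y)-v,x-y\rangle\big]\Big\}$$
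satisfies $f_0\le\varphi+\varepsilon$ on $B_r$. A convex combination of $0$ and the term with $y=y_i$ shows that $f_0(x)\ge\langle q_i,x\rangle-\varepsilon$.

Restrict $f_0-\langle\bar q,\cdot\rangle+\varepsilon$ to $E$. Mollify it with an even kernel so narrow that its values increase by at most $\varepsilon$, and call the result $f$. For $y\in E$ in the domain of $g$, let $G(y)$ be the orthogonal projection of $g(y)-v-\bar q$ onto $E$. Then $G$ is monotone and inherits the jump lists of $g$. The function $f$ is smooth, convex and $4M$-Lipschitz on $E$, and
$$f(0)\le3\varepsilon,\qquad f(x)\ge\max_{0\le i\le k}\langle q_i-\bar q,x\rangle\ge0, \tag{9}$$
$$f(x)\ge f(y)+\langle G(y),x-y\rangle-2\varepsilon\qquad\forall x\in E,\ y\in E\cap B_r. \tag{10}$$

The map $x\mapsto(t-\langle q_i-\bar q,x\rangle)_{i=1}^k$ has Jacobian $|\det(q_1,\dots,q_k)|/(k+1)$. By (9), it sends $\{f\le t\}$ into the simplex $\{s\ge0:\sum_is_i\le(k+1)t\}$. Consequently,
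$$\operatorname{vol}\{f\le t\}\le\frac{(k+1)^{k+1}t^k}{k!\,W^k}\le\Big(\frac{Ct}{W}\Big)^k. \tag{11}$$

**Step 2. A random plane.** Put $\sigma=r/(C_0\Lambda\sqrt k)$ and $h=W\sigma$. The absolute constant $C_0\ge1$ is fixed at the end of this step, and the constants before that point do not depend on it. We take $C_*\ge C_0$, so that
$$h\ge k^{1/3}\varepsilon. \tag{12}$$

Consider linear maps $A:\mathbb R^2\to E$, $Az=z_1a+z_2b$. Let $P_0$ be the law of a matrix with independent $N(0,\sigma^2)$ entries, conditioned on $\|A\|_F\le2\sigma\sqrt k$. By Markov's inequality, this event has probability at least $1/2$. Define
$$U(A)=\frac12\int_{\mathbb R^2}f(Az)^2e^{-|z|}\,dz,\qquad\Psi(\beta)=-\ln\mathbb E_{P_0}e^{-\beta U},\qquad dP_\beta=e^{\Psi(\beta)-\beta U}dP_0 .$$
Each $P_\beta$ is log-concave and is invariant under $A\mapsto AO$ for orthogonal $2\times2$ matrices $O$. On its support,
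$$f(Az)\le3\varepsilon+8Mr|z|\le8e^{\Lambda}h(1+|z|). \tag{13}$$
Hence $\Psi(\beta_0)\le1$ for some $\beta_0$ of order $e^{-2\Lambda}h^{-2}$.

Jensen's inequality on the unit disc centred at $(1,0)$ gives $U(A)\ge f(a)^2/5$. By (11), the unconditioned Gaussian probability of $\{f(a)\le c_1h\}$ is at most $e^{-k}$, for a small absolute constant $c_1$. So $\Psi(\beta_1)\ge k-\ln4$ for $\beta_1=5k/(c_1h)^2$.

We have $\Psi'(\beta)=\mathbb E_{P_\beta}U$ and $\ln(\beta_1/\beta_0)\lesssim\Lambda$. Therefore some $\beta\in[\beta_0,\beta_1]$ satisfies
$$\mathbb E_{P_\beta}U\gtrsim\frac{k}{\beta\Lambda}\gtrsim\frac{h^2}{\Lambda}. \tag{14}$$
From now on, $A$ has the law $P_\beta$.

By invariance, $F(\varrho)=\mathbb Ef(Az)$ and $F_2(\varrho)=\mathbb Ef(Az)^2$ depend only on $\varrho=|z|$, and
$$\mathbb EU=\pi\int_0^\infty F_2(\varrho)e^{-\varrho}\varrho\,d\varrho.$$
By (13) and (14), at least half of this integral comes from $\varrho\le C\Lambda$. Let $\varrho_0$ maximize $F_2(\varrho)e^{-\varrho}$ on $[0,\infty)$, and put $H=F_2(\varrho_0)^{1/2}$. Then
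$$H^2e^{-\varrho_0}\gtrsim\frac{k}{\beta\Lambda^3}\gtrsim\frac{h^2}{\Lambda^3}. \tag{15}$$
Comparison with (13) gives $\varrho_0\lesssim\Lambda$. We can thus fix the absolute constant $C_0$ so that $2(\varrho_0+2)\le C_0\Lambda$. Then $\|Az\|\le r$ whenever $|z|\le\varrho_0+2$.

The function $F(\varrho)=\mathbb Ef(\varrho a)$ is convex, even and nonnegative. By the choice of $\varrho_0$, it is at most $e^2H$ on $[0,\varrho_0+4]$. Hence
$$0\le F'\lesssim H\qquad\text{on }[0,\varrho_0+3]. \tag{16}$$

**Step 3. The potential is nearly radial on this plane.** Put $d=k^{-1/6}\le1/2$ and $\Delta=\Lambda^{3/2}d^2H$. By (6), (12) and (15),
$$\varepsilon\lesssim\Delta\le H/C_* .$$
For $|z|\le\varrho_0+2$, let $X(z)$ be the mean of $f(A\,\cdot)$ over the disc of radius $d$ centred at $z$.

The density of $A$ is proportional to $e^{-V}$, where $V=\|A\|_F^2/(2\sigma^2)+\beta U$. Since $f$ is nonnegative and convex, for every direction $A'$ we have
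$$\nabla^2V[A',A']\ge\beta\int\langle\nabla f(Aw),A'w\rangle^2e^{-|w|}\,dw .$$
By the Cauchy–Schwarz inequality, the squared derivative of $X(z)$ in the direction $A'$ is at most $\frac{e^{\varrho_0+3}}{\pi\beta d^2}\nabla^2V[A',A']$. The Brascamp–Lieb inequality and (15) give
$$\operatorname{Var}X(z)\lesssim\frac{\Lambda^3H^2}{kd^2}=\Delta^2 .$$

By convexity, $0\le f(Az)\le X(z)$. Also $\mathbb EX(z)\le F(|z|+d)$. Taking $|z|=\varrho_0$, we get $H\le F(\varrho_0+d)+C\Delta$. For large $C_*$ this implies
$$F(\varrho)\ge H/2\qquad\text{for }\varrho\ge\varrho_0+1. \tag{17}$$

Now let $\varrho=|z|\in[\varrho_0+1,\varrho_0+2]$. If $|w|\le d$ and $w_1$ is the component of $w$ along $z$, then $|z+w|\le\varrho+w_1+d^2$. By (16) and convexity,
$$\mathbb EX(z)\le\tfrac12\big(F(\varrho+d)+F(\varrho-d)\big)+Cd^2H.$$
Put $\mathcal E(\varrho)=\mathbb E|f(Az)-F(\varrho)|$. Since $f(Az)\le X(z)$,
$$\mathcal E(\varrho)\le2\big(\mathbb EX(z)-F(\varrho)\big)+\sqrt{\operatorname{Var}X(z)}\le F(\varrho+d)+F(\varrho-d)-2F(\varrho)+C\Delta.$$
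The integral of the second difference over this range of $\varrho$ is at most $d^2F'(\varrho_0+3)$. Thus
$$\int_{\varrho_0+1}^{\varrho_0+2}\mathcal E(\varrho)\,d\varrho\lesssim\Delta. \tag{18}$$

**Step 4. The operator along a chord.** Put $s=(\varrho_0+1)/\sqrt2$. For $t\in I=[s,s+\frac12]$, let $z=z(t)=(s,t)$ and $z^\perp=(-t,s)$. Then $\varrho=|z(t)|$ lies in $[\varrho_0+1,\varrho_0+\frac32]$, and $d\varrho/dt\ge1/\sqrt2$. Consider the tangential component
$$\psi(t)=\langle G(Az),Az^\perp\rangle=\langle G(sa+tb),\,sb-ta\rangle .$$
Apply (10) with $y=Az$ and $x=A(z\pm(d/\varrho)z^\perp)$. With $\varrho'=\sqrt{\varrho^2+d^2}$, this gives
$$\frac d\varrho\,\mathbb E|\psi(t)|\le2\mathcal E(\varrho')+F(\varrho')-F(\varrho)+2\varepsilon.$$
Here $\varrho'-\varrho\le d^2$ and $d\varrho'/dt\gtrsim1$. By (16) and (18),
$$\int_I\mathbb E|\psi(t)|\,dt\lesssim\frac{\Lambda\Delta}{d}=\Lambda^{5/2}\,d\,H. \tag{19}$$

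Set $\omega=c_2H/(\kappa\Lambda)$, where the small absolute constant $c_2$ is chosen in Step 5. By Markov's inequality, (6) and (17)–(19),
$$\int_I\mathbb P\big(|\psi|\ge\omega\big)\,dt\lesssim\frac1{c_2C_*},\qquad\int_I\mathbb P\big(f(Az)<H/4\big)\,dt\lesssim\frac1{C_*}.$$
Take $C_*$ so large that both integrals are at most $1/8$.

Inequality (10) with $x=0$, together with (9), gives $\langle G(Az),Az\rangle\ge f(Az)-5\varepsilon$. Also $|z|^2a=sAz-tAz^\perp$. So whenever $|\psi|<\omega$,
$$\langle G(Az),a\rangle\ge\frac{s}{|z|^2}f(Az)-5\varepsilon-\omega .$$
Since $f\ge0$, $s/|z|^2\gtrsim1/\Lambda$ and $I$ has length $1/2$, there is an absolute constant $c_3>0$, independent of $c_2$, with
$$\mathbb E\int_I\mathbf 1_{|\psi|<\omega}\langle G(Az),a\rangle\,dt\ge\frac{c_3H}{\Lambda}-5\varepsilon-\omega. \tag{20}$$

**Step 5. Counting the jumps.** Let $\Sigma,\nu,J$ be given by Lemma 1 for $G$. Almost surely, the chord $t\mapsto Az(t)$ lies on a line to which the slicing statement applies.

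The function $\psi$ has no Cantor part. Its absolutely continuous derivative is at most
$$-\langle G(Az),a\rangle+L\|b\|\,\|Az^\perp\|\le-\langle G(Az),a\rangle+\varepsilon.$$
It jumps only when $Az(t)\in\Sigma$, and then by $\pm J\xi$, where $\xi=\langle\nu(Az),Az^\perp\rangle$. Clip $\psi$ to $[-\omega,\omega]$. The total increment of the clipped function over $I$ is at least $-2\omega$, so
$$\int_I\mathbf 1_{|\psi|<\omega}\langle G(Az),a\rangle\,dt\le2\omega+\varepsilon+\sum_{t:\,Az(t)\in\Sigma}\min\{2\omega,J|\xi|\}. \tag{21}$$

For fixed $b$, the map $(x,t)\mapsto a=(x-tb)/s$ on $\Sigma\times I$ has Jacobian $s^{-k}|\langle\nu(x),b\rangle|$. The area formula [20, Theorem 2.91] therefore gives, for every nonnegative Borel function $\Theta$ of $(t,A)$,
$$\mathbb E\sum_{t:\,Az(t)\in\Sigma}\Theta=\int_I\int_\Sigma\mathbb E\big[\Theta\,|\langle\nu(x),b\rangle|\ \big|\ Az(t)=x\big]\,p_t(x)\,d\mathcal H^{k-1}(x)\,dt. \tag{22}$$
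Here $p_t$ is the density of $Az(t)$. Both $p_t$ and the conditional laws are defined pointwise, by restricting the explicit density of $A$ to the fibres.

Condition on $Az=x$. The law of $Az^\perp$ is symmetric, by invariance under the reflection that fixes $z$. Its density is a Gaussian density of variance $\sigma^2|z|^2$ times a log-concave factor. By the Brascamp–Lieb inequality, the conditional second moment of $\xi$ is at most $\sigma^2|z|^2$. The conditional law of $\langle\nu(x),b\rangle$ is log-concave. The Cauchy–Schwarz and Borell inequalities now give
$$\mathbb E\big[|\xi|\,|\langle\nu,b\rangle|\ \big|\ Az=x\big]\lesssim\Lambda\sigma\,\mathbb E\big[|\langle\nu,b\rangle|\ \big|\ Az=x\big].$$

Note that $\min\{2\omega,J|\xi|\}\le\min\{1,J/\tau\}(2\omega+\tau|\xi|)$, and that $J$ depends only on $x$. Applying (22) twice, we obtain
$$\mathbb E\sum\min\{2\omega,J|\xi|\}\lesssim(\omega+\tau\Lambda\sigma)\,\mathbb E\sum\min\{1,J/\tau\}\le\kappa(\omega+\tau\Lambda\sigma).$$
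The last inequality holds because, by (4), every jump on the chord is at most the corresponding entry of its jump list.

Together with (20) and (21), this gives $H/\Lambda\lesssim\varepsilon+\kappa\omega+\kappa\tau\Lambda\sigma$. Choose $c_2$ so small that the term $\kappa\omega=c_2H/\Lambda$ is absorbed into the left side. By (15), $H\gtrsim W\sigma\Lambda^{-3/2}$. Therefore
$$W\lesssim\Lambda^{7/2}\big(\sqrt k\,\varepsilon/r+\kappa\tau\big).$$
For large $C_*$, this contradicts the definition of $W$. $\blacksquare$

## 4 Adaptive Method for Variational Inequalities with Summable Jumps

The subspace in Theorem 1 is unknown and varies from point to point. A weak dilation of space can exploit it without finding it.

The inner loop of Algorithm 1 is a variant of Shor's method [21] and of the subgradient ellipsoid method [22]. Its one-step estimate is that of the online Newton step [23]. The outer loop is a level-type projection scheme [24], and the output comes from an accuracy certificate [25]. We write $\|x\|_H^2=\langle Hx,x\rangle$ for a positive definite matrix $H$.

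**Algorithm 1.** Space dilation with restarts.

**Input:** $\varepsilon>0$, a radius $\rho>0$ and an integer $K\ge1$.

1. Set $Z:=Q$ and choose $x\in Q$.
2. Start a stage: $X:=Q\cap B(x,\rho)$, $\ y_0:=x$, $\ H_0:=\rho^{-2}I$.
3. For $t=0,\dots,K^2-1$, evaluate $g_t=g(y_t)$. If $g_t=0$, return $y_t$. Otherwise set
$$e_t:=\frac{g_t}{\|g_t\|_{H_t^{-1}}},\qquad H_{t+1}:=H_t+\frac{e_te_t^T}{2K},$$
$$y_{t+1}:=\arg\min_{y\in X}\Big\{\frac1K\langle e_t,y\rangle+\frac12\|y-y_t\|^2_{H_{t+1}}\Big\},$$
$$Z:=\{z\in Z:\langle g_t,y_t-z\rangle\ge\varepsilon\}.$$
4. If $Z\ne\emptyset$, replace $x$ by its Euclidean projection onto $Z$ and go to item 2.
5. Otherwise, let $y^i$ run over all points queried so far. Find weights $\lambda_i\ge0$ with sum $1$ such that $\max_{z\in Q}\sum_i\lambda_i\langle g(y^i),y^i-z\rangle\le\varepsilon$. Return $\widetilde y=\sum_i\lambda_iy^i$.

The *adaptive version* proceeds as follows. For $i=0,1,2,\dots$ and $j=0,\dots,i$, it runs Algorithm 1 with $\rho=2^{-j}R/4$ and $K=2^{i-j}$. It abandons a run after $1+4R^2/\rho^2$ stages, and it stops at the first output. Its only inputs are $Q$, $R$ and $\varepsilon$, and all its auxiliary problems are convex.

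**Theorem 2.** *If $g\in\mathcal K(L,\kappa,\tau)$, then the adaptive version returns $\widetilde y\in Q$ with $\operatorname{gap}(\widetilde y)\le\varepsilon$ after*
$$\widetilde O\left(\kappa^{12}\Big(1+\frac{LR^2}{\varepsilon}\Big)+\frac{(\kappa\tau)^2R^2}{\varepsilon^2}\right) \tag{23}$$
*evaluations of $g$.*

*Proof.* If $Z=\emptyset$, then $\max_{z\in Q}\min_i\langle g(y^i),y^i-z\rangle<\varepsilon$, so the weights in item 5 exist by the minimax theorem. By monotonicity, $\langle g(z),y^i-z\rangle\le\langle g(y^i),y^i-z\rangle$. Hence every output of every run has gap at most $\varepsilon$.

Consider a run in which $r=2\rho\le R/2$ and $Lr^2\le\varepsilon$. Let $k=\widetilde O(\kappa^6)$ be the least integer satisfying (6), and let $W$ be as in Theorem 1. Suppose that
$$K\ge\frac{8Wr}{\varepsilon},\qquad K>8k\ln\Big(1+\frac{KM^2r^2}{\varepsilon^2}\Big). \tag{24}$$
These inequalities hold for all $K$ above a threshold of size $\widetilde O(\kappa^6+\kappa\tau r/\varepsilon)$. We claim that $Z\cap X=\emptyset$ at the end of every stage.

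Suppose instead that $z'\in Z\cap X$. The continuous operator $g_\eta$ has a point $u_\eta\in X$ with $\langle g_\eta(u_\eta),y-u_\eta\rangle\ge0$ for all $y\in X$ [3, Corollary 2.2.5]. Let $(u,v)$ be a limit point of $(u_\eta,g_\eta(u_\eta))$ as $\eta\to0$. Then $\langle v,y-u\rangle\ge0$ on $X$. By (8), the pair $(u,v)$ satisfies the hypotheses of Theorem 1. Also $X\subset B(u,r)$.

For $z=(u+z')/2\in X$ and every step $t$ of the stage,
$$\langle g_t,y_t-z\rangle\ge\tfrac12\big(\varepsilon+\langle g_t-v,y_t-u\rangle\big)\ge\tfrac\varepsilon2 .$$
Put $s_t=\langle e_t,y_t-z\rangle>0$ and $S'=S+\mathbb Rv$, so that $\dim S'\le k$. By (7),
$$\operatorname{dist}(e_t,S')\le\frac{2Ws_t}{\varepsilon},\qquad\|e_t\|\le\frac{2Ms_t}{\varepsilon}. \tag{25}$$

Let $D_t=\|y_t-z\|_{H_t}^2$. Then $D_0\le1$ and $s_t\le\sqrt{D_t}$. The point $y_{t+1}$ is the $H_{t+1}$-projection of $y_t-K^{-1}H_{t+1}^{-1}e_t$ onto $X$. So, as long as $D_t\le2$,
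$$D_{t+1}\le D_t+\frac{s_t^2}{2K}-\frac{2s_t}{K}+\frac1{K^2}\le D_t-\frac{s_t}{K}+\frac1{K^2}.$$
By induction, $D_t\le1+t/K^2\le2$ throughout the stage, and $\sum_ts_t\le2K$. Thus at least $K^2/2$ steps have $s_t\le4/K$. Call these steps *short*.

Let $\Gamma_t$ be the determinant of the quadratic form $H_t^{-1}$ restricted to $S'$, in a fixed basis. The Sherman–Morrison formula gives
$$H_{t+1}^{-1}=H_t^{-1}-\frac{H_t^{-1}e_te_t^TH_t^{-1}}{2K+1},\qquad\frac{\Gamma_{t+1}}{\Gamma_t}=1-\frac{1-\chi_t^2}{2K+1},$$
where $\chi_t\le1$ is the distance from $e_t$ to $S'$ in the norm $\|\cdot\|_{H_t^{-1}}$. This norm is at most $\rho\|\cdot\|$. So (24) and (25) give $\chi_t\le1/2$ at every short step, and the ratio is then at most $1-\frac1{4K}$. Hence
$$\Gamma_{K^2}/\Gamma_0\le e^{-K/8}.$$
On the other hand, (25) and $s_t^2\le2$ give $H_{K^2}\preceq(1+KM^2r^2/\varepsilon^2)H_0$. Therefore
$$\Gamma_{K^2}/\Gamma_0\ge(1+KM^2r^2/\varepsilon^2)^{-k}.$$
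The two bounds contradict (24), which proves the claim.

It follows that consecutive centres $x^0,x^1,\dots,x^l$ of the run are more than $\rho$ apart. The sets $Z$ are nested, so the projection inequality gives
$$\|x^{i+1}-x^l\|^2\le\|x^i-x^l\|^2-\rho^2\qquad(i<l).$$
Hence $l\le4R^2/\rho^2$, and the run produces an output before it is abandoned.

Take the least $j$ for which $Lr^2\le\varepsilon$, so that $4^j\lesssim1+LR^2/\varepsilon$. Take the least power of two $K$ that satisfies (24). This run occurs at the level $i$ with $4^i=4^jK^2$, and $4^i$ is bounded by (23). Every run at a level $i'$ costs $O(4^{i'})$ evaluations. The total cost is therefore $O((i+1)4^i)$. $\blacksquare$

In (23), the total jump $\sum_j\delta_j$ of (2) is replaced by $\kappa\tau$, which only has to bound the truncated sum $\sum_j\min\{\delta_j,\tau\}$. Optimizing the truncation level gives the upper half of the threshold.

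**Theorem 3.** *If $g\in\mathcal J_p(L,\delta)$ with $0<p\le1$, then the adaptive version attains $\operatorname{gap}(\widetilde y)\le\varepsilon$ within the number of evaluations (3). For fixed $L,\delta,R,M$, this is $\widetilde O\big(\varepsilon^{-2+(1-p)/(1+5p)}\big)$.*

*Proof.* By (5) and Theorem 2, the cost is $\widetilde O(\kappa^{12}\mathcal A+\kappa^{2-2/p}\mathcal B)$ for every $\kappa\ge1$. If $\mathcal B\le\mathcal A$, take $\kappa=1$. Otherwise take $\kappa=(\mathcal B/\mathcal A)^{p/(2+10p)}$. Both terms then equal $\mathcal A^\theta\mathcal B^{1-\theta}$. $\blacksquare$

**Remark 1.** Suppose that on every segment the $j$-th largest jump is at most $\delta2^{-j}$, as in the univariate Example 3 of [1]. Take $l=\lceil\log_2(2+\delta R/\varepsilon)\rceil$, $\tau=\delta2^{-l}$ and $\kappa=l+1$. Then (23) becomes $\widetilde O(1+LR^2/\varepsilon)$. Up to logarithms, this is the rate sought in [1], and it holds in every dimension without a residual error.

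**Remark 2.** If $g$ is a subgradient of a convex function $f$, the certificate in item 5 also gives $f(\widetilde y)-\min_Qf\le\varepsilon$. For $L=0$, the bound (3) becomes $\widetilde O\big(1+(\delta R/\varepsilon)^{12p/(1+5p)}\big)$.

## 5 Lower Bound for Functions with a $(\delta,L)$-Lipschitz Subgradient

At $p=1$, Theorem 3 gains nothing over (2). We now show that no method can gain a power of $\varepsilon$ there.

**Theorem 4.** *Let $0<p\le1$, $L,\delta,R>0$, $N\ge2$, $n\ge CN^3\ln N$ and $Q=B_R$. There is a probability distribution on convex functions $f:\mathbb R^n\to\mathbb R$ with the following properties.*

*(a) On $B_{2R}$, each $f$ is $\delta$-Lipschitz and has a $(\delta,L)$-Lipschitz subgradient. Every selection $g\in\partial f$ belongs to $\mathcal J_p(L,\delta)$.*

*(b) Suppose that a randomized method learns $f$ and $\partial f$ at $N-1$ adaptively chosen points of $B_{2R}$ and returns $\widetilde y\in Q$. Then, with probability at least $3/4$,*
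$$f(\widetilde y)-\min_Qf\ \ge\ \operatorname{gap}(\widetilde y)\ \ge\ c_p\,\delta R\,N^{1/2-1/p}(\ln N)^{1-4/p},$$
*where $c_p>0$ depends only on $p$.*

We start from the shifted maximum of coordinates [6], hidden by a random rotation as in [26]. Its kinks must be spread out so that no segment collects a large total jump. Smoothing at a uniform scale large enough to do this would expose the hidden coordinates. We therefore smooth the $i$-th piece at a scale set by the coordinates $i,\dots,N$, which stays negligible until the method has reached them.

The smoothing uses exponential perturbations. The fact that such perturbations leave few near-maximizers is familiar from [27, 28].

*Proof.* We first take $R=1$, and rescale at the end.

**Step 1. The construction.** For a large absolute constant $C_1$, put
$$\gamma=\frac{N^{-3/2}}{24},\qquad m=\lceil C_1N\ln N\rceil,\qquad\lambda=\ln(6N^2m),\qquad\vartheta=\frac1{36\lambda}\le\frac1{72}.$$
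For $u\in\mathbb R^N$, let $T_i(u)=\max\{\gamma,|u_i|,\dots,|u_N|\}$.

A *label* is a pair $\alpha=(i,t_\alpha)$, where $1\le i\le N$ and $t_\alpha$ is one of the affine functions $\gamma,\pm u_i,\dots,\pm u_N$. There are at most $2N^2$ labels. For $s=1,\dots,m$ and numbers $\xi_{s\alpha}\in[0,\lambda]$ to be chosen, define
$$\ell_{s\alpha}(u)=-u_i-3i\gamma+\zeta_{s\alpha}t_\alpha(u),\qquad\zeta_{s\alpha}=\frac14\Big(1+\frac{\xi_{s\alpha}}{\lambda}\Big)\in\Big[\frac14,\frac12\Big].$$
Let $V$ be an $N\times n$ matrix with orthonormal rows $v_1,\dots,v_N$. Let $0<\mu\le\vartheta\gamma/4$, and let $\mu_\alpha\in(0,\mu]$ be distinct numbers. Set
$$f(x)=\frac1m\sum_{s=1}^m\max_\alpha\big\{\ell_{s\alpha}(Vx)+\mu_\alpha\|x\|^2\big\}. \tag{26}$$
On $B_2$, the quadratic terms lie in $[0,\vartheta\gamma]$, and every piece has gradient of norm at most $2$. A pair $(s,\alpha)$ is *active* at $x$ if $\alpha$ attains the $s$-th maximum.

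**Step 2. Few pairs are active near any point.** Call $u'$ *close to* $u$ if $|u'_j-u_j|\le\vartheta T_j(u)$ for all $j$. Call a label $\alpha=(i,t_\alpha)$ *eligible at $u$* if $t_\alpha(u)\ge T_i(u)/3$. For an eligible label, put
$$d_\alpha=\frac{t_\alpha(u)}{4\lambda}\ge3\vartheta T_i(u).$$
Let $n_s(u)$ be the number of eligible labels $\alpha$ such that
$$\ell_{s\alpha}(u)+d_\alpha\ge\ell_{s\beta}(u)-d_\beta\qquad\text{for all eligible }\beta. \tag{27}$$

Suppose that $x\in B_2$ and that $Vx$ is close to $u$. Since $T_j\le T_i$ for $j\ge i$, the value at $x$ of a piece with first index $i$ differs from $\ell_{s\alpha}(u)$ by at most $3\vartheta T_i(u)$. Let $(s,\alpha)$ be active at $x$. Compare $\alpha$ with a label that has the same $i$ and whose affine function equals $T_i(u)$ at $u$. This gives
$$\zeta_{s\alpha}t_\alpha(u)\ge\big(\tfrac14-6\vartheta\big)T_i(u)\ge\tfrac16T_i(u).$$
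So $\alpha$ is eligible, and being active it satisfies (27). Thus at most $\sum_sn_s(u)$ pairs are active at one or more such points $x$.

To choose the $\xi_{s\alpha}$, draw them as independent standard exponential variables, and define $n_s(u)$ by the same formulas. For fixed $u$, eligibility is deterministic. For eligible $\alpha$, the value $\ell_{s\alpha}(u)$ is a constant plus $d_\alpha\xi_{s\alpha}$. We claim that
$$\mathbb P\big(n_s(u)\ge14t\big)\le2e^{-t}\qquad\forall t>0. \tag{28}$$

This is trivial if at most $t$ labels are eligible. Otherwise choose a level $y$ with $\sum_\beta\mathbb P(\ell_{s\beta}(u)-d_\beta\ge y)=t$, the sum being over eligible labels. With probability at least $1-e^{-t}$, one of these independent events occurs. In that case $n_s(u)\le Y$, where $Y$ counts the eligible $\alpha$ with $\ell_{s\alpha}(u)+d_\alpha\ge y$.

An exponential variable satisfies $\mathbb P(\xi\ge a-2)\le e^2\,\mathbb P(\xi\ge a)$ for all real $a$. Hence $\mathbb EY\le e^2t$, and by independence $\mathbb Ee^Y\le\exp((e-1)e^2t)\le e^{13t}$. Markov's inequality proves (28).

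Integrating (28) gives $\mathbb Ee^{n_s(u)/28}\le3$. Therefore
$$\mathbb P\Big(\sum_sn_s(u)\ge84m\Big)\le3^me^{-3m}\le e^{-m}.$$
For large $C_1$, the grid $\mathcal G=\frac{\vartheta\gamma}4\mathbb Z^N\cap[-3,3]^N$ has at most $e^m/3$ points. The probability that some $\xi_{s\alpha}$ exceeds $\lambda$ is at most $2N^2me^{-\lambda}=1/3$. So we can fix numbers $\xi_{s\alpha}\in[0,\lambda]$, independently of $V$, with
$$\sum_sn_s(u)\le84m\qquad\forall u\in\mathcal G. \tag{29}$$

**Step 3. The jumps on a segment.** The image under $V$ of a segment in $B_2$ has the form $u(t)=a+tb$, $0\le t\le1$, with $|u_j(t)|\le2$ and $|b_j|\le4$. We cut the segment into $O(\ln^3N)$ parts so that the images $u,u'$ of any two points of one part satisfy
$$|u'_j-u_j|\le\tfrac\vartheta2T_j(u)\qquad\forall j. \tag{30}$$

Indices with $|b_j|\le\vartheta\gamma/2$ need no cuts. Divide the other indices into $O(\ln N)$ groups, within each of which the numbers $|b_j|$ differ by a factor of at most $2$. Also divide $[-2,2]$ into $O(\vartheta^{-1}\ln N)$ intervals, each of length at most $\frac\vartheta4\max\{\gamma,|y|\}$ for every point $y$ in it.

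For each group, let $l$ be its *largest* index, and cut the segment whenever $u_l(t)$ passes a division point. On each resulting part, every index $j$ of the group satisfies
$$|u_j'-u_j|\le2|u_l'-u_l|\le\tfrac\vartheta2\max\{\gamma,|u_l|\}\le\tfrac\vartheta2T_j(u),$$
because $j\le l$. The total number of cuts is $O(\vartheta^{-1}\ln^2N)=O(\ln^3N)$.

Round the image of one point of a part to $\mathcal G$. By (30), the images of all points of that part are close to this grid point. By (29), at most $84m$ pairs are active anywhere on the part.

Fix a part and an index $s$. Order the labels that are active somewhere on the part by decreasing $\mu_\alpha$. The maximum of the earlier pieces minus the next piece is strictly convex on the segment, so it has at most two zeros. Every point where two labels tie for the $s$-th maximum is such a zero, as one sees by taking the last of the tied labels.

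Let $\iota(x)$ be the number of indices $s$ with a tie at $x$. We have shown that $\sum_x\iota(x)\lesssim m\ln^3N$ over the whole segment. Also $\operatorname{diam}\partial f(x)\le4\iota(x)/m$. Hence
$$\sum_x\big(\operatorname{diam}\partial f(x)\big)^p\lesssim m^{1-p}\ln^3N .$$
The left side is therefore at most $\delta_0^p$, where
$$\delta_0=C_pN^{1/p-1}(\ln N)^{4/p-1}\ge2 .$$
Since $p\le1$, the sum of the diameters is also at most $\delta_0$. There are finitely many ties on the segment, and $\nabla f$ is $2\mu$-Lipschitz between them. At a tie where $f$ is differentiable, the gradient is continuous. This proves (a) with the parameters $(\delta_0,2\mu)$.

**Step 4. Each query reveals one direction.** Suppose that $x\in B_2$ and $|\langle v_j,x\rangle|\le\gamma/4$ for all $j\ge i$. In every maximum in (26), the following comparisons hold.

- The label $(i,\gamma)$ has value at least $-3i\gamma$.
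- A label with first index greater than $i$ has value at most $\gamma/4-3(i+1)\gamma+\gamma/2+\vartheta\gamma<-3i\gamma$.
- A label $(i',\pm u_j)$ with $i'\le i<j$ is strictly below $(i',\gamma)$, since $\gamma/8+\vartheta\gamma<\gamma/4$.

So near $x$, the function $f$ coincides with the function $f^{(i)}$ obtained by deleting all labels that involve $u_{i+1},\dots,u_N$. The function $f^{(i)}$ depends only on $v_1,\dots,v_i$.

Now choose $V$ uniformly at random, and fix the random seed of the method. Consider the simulated run in which the $i$-th query $x^i$ is answered with $f^{(i)}$, and let $x^N$ be its output. Then $x^i$ depends only on $v_1,\dots,v_{i-1}$. Given these vectors, each $v_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. The standard bound for spherical caps gives
$$\mathbb P\big(|\langle v_j,x^i\rangle|>\gamma/4\big)\le2e^{-(n-N)\gamma^2/128}.$$
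For $n\ge CN^3\ln N$, with probability at least $3/4$ none of these events occurs. The simulated run then coincides with the true run, and $|\langle v_N,\widetilde y\rangle|\le\gamma/4$.

**Step 5. The gap.** Put $h=N^{-1/2}$, so that $3N\gamma=h/8$ and $\gamma\le h/48$. Consider the point
$$y=h(v_1+\dots+v_{N-1})+\tfrac h4v_N\in B_1.$$
At $y$, the labels with $i<N$ have value at most $-h/2$. The label $(N,u_N)$ has value at least $-5h/16$, and it strictly exceeds $(N,\gamma)$ and $(N,-u_N)$. So it is the only active label in every maximum, and
$$\nabla f(y)=-(1-\bar\zeta)v_N+2\mu_{(N,u_N)}\,y\qquad\text{with }\bar\zeta\in[\tfrac14,\tfrac12].$$
On the event of Step 4,
$$\operatorname{gap}(\widetilde y)\ge\langle\nabla f(y),\widetilde y-y\rangle\ge\frac12\cdot\frac{h-\gamma}{4}-4\mu\ge\frac1{10\sqrt N}.$$
By convexity, $f(\widetilde y)-\min_Qf\ge\operatorname{gap}(\widetilde y)$.

Finally, replace $f$ by $(\delta R/\delta_0)f(x/R)$, and choose $\mu$ so small that $2\mu\delta/(\delta_0R)\le L$. This gives (a) and (b). $\blacksquare$

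**Remark 3.** For $p=1$, the error in Theorem 4 is of order $\delta R/(\sqrt N\ln^3N)$. Hence $\Omega\big((\delta R/\varepsilon)^2\ln^{-6}(\delta R/\varepsilon)\big)$ calls are necessary as $\varepsilon\to0$. For deterministic methods, the term $LR^2/\varepsilon$ is necessary already for affine operators [12, 13]. So (2) is the deterministic complexity of $\mathcal J_1(L,\delta)$, up to logarithmic factors.

**Remark 4.** Since $\mathcal J_1(L,\delta)\subset\mathcal J_p(L,\delta)$ for $p>1$, the same lower bound holds for all $p\ge1$. For $p<1$, Theorem 4 gives the lower bound $(\delta R/\varepsilon)^{2p/(2-p)}$ up to logarithms. In particular, the rate $\widetilde O(\varepsilon^{-1})$ is impossible for every $p>2/3$.

## 6 Conclusion

For monotone operators with $p$-summable jumps along segments, the dimension-free exponent of $1/\varepsilon$ is smaller than $2$ exactly when $p<1$. This holds for both deterministic and randomized methods. The $(\delta,L)$-Lipschitz condition of [1] is the critical case, and on it the estimate (2) cannot be improved by a power of $\varepsilon$. Below the threshold, conditions on segments force a local low-dimensional structure, and one adaptive method exploits it for all $p$ at once.

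The threshold is sharp, but we have not determined the exponent below it. For $0<p<1$ and $L>0$, the deterministic exponent lies between
$$\max\Big\{1,\frac{2p}{2-p}\Big\}\qquad\text{and}\qquad2-\frac{1-p}{1+5p}.$$
The upper bound also uses the Euclidean norm and the jump condition on a neighbourhood of $Q$. Its extension to other proximal setups remains open.

## References

1. Stonyakin, F.S., Vorontsova, E.A., Alkousa, M.S.: New version of Mirror Prox for variational inequalities with adaptation to inexactness. arXiv:1907.13455 (2019)
2. Stonyakin, F.S.: An analogue of quadratic interpolation for a special class of non-smooth functionals and an application to adaptive mirror descent (in Russian). arXiv:1812.04517 (2018)
3. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)
4. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody 12 (1976)
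5. Nemirovski, A.: Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15 (2004)
6. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
7. Dvurechensky, P., Gasnikov, A., Stonyakin, F., Titov, A.: Generalized Mirror Prox: solving variational inequalities with monotone operator, inexact oracle, and unknown Hölder parameters. arXiv:1806.05140 (2018)
8. Juditsky, A., Nemirovski, A., Tauvel, C.: Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems 1 (2011)
9. Diakonikolas, J., Guzmán, C.: Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317 (2024)
10. Zhang, Z., Sra, S.: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
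11. Lin, Z., Zhang, Z.: Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680 (2026)
12. Nemirovsky, A.S.: Information-based complexity of linear operator equations. J. Complexity 8 (1992)
13. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 185 (2021)
14. Burachik, R.S., Iusem, A.N., Svaiter, B.F.: Enlargement of monotone operators with applications to variational inequalities. Set-Valued Anal. 5 (1997)
15. Milman, V.D.: A few observations on the connections between local theory and some other fields. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317 (1988)
16. Klartag, B., Moshe, S.: A polynomial bound in Dvoretzky's theorem. arXiv:2610.03204 (2026)
17. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22 (1976)
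18. Borell, C.: Convex measures on locally convex spaces. Ark. Mat. 12 (1974)
19. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230 (1999)
20. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
21. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer (1985)
22. Rodomanov, A., Nesterov, Yu.: Subgradient ellipsoid method for nonsmooth convex problems. arXiv:2106.13340 (2021)
23. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Mach. Learn. 69 (2007)
24. Lemaréchal, C., Nemirovskii, A., Nesterov, Yu.: New variants of bundle methods. Math. Program. 69 (1995)
25. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35 (2010)
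26. Woodworth, B., Srebro, N.: Lower bound for randomized first order convex optimization. arXiv:1709.03594 (2017)
27. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71 (2005)
28. Miller, G.L., Peng, R., Xu, S.C.: Parallel graph decompositions using random shifts. In: Proc. SPAA (2013)
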